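\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\F}{{\mathbb{F}}}
\newcommand{\C}{{\bf{C}}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf The exact exponent of binary non-adaptive $2$-probe smooth codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A map $\C:\{0,1\}^n\to\{0,1\}^m$ is a $(2,c,\epsilon)$ {\em smooth code} if each message bit can be recovered with error at most $\epsilon$ by two non-adaptive probes, no position being probed with probability more than $c/m$. Jain proved by a classical argument that $m\geq 2^{n/(320c^2)-1}$ when $\epsilon\leq c^2/(8n^2)$. Quantum and matrix arguments give exponential bounds for constant error, but lose a constant factor in the exponent for general decoders.

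We show that for all $c>1$ and $0\leq\epsilon<1/2$,
$$m\geq 2^{\frac{2}{c}(1-H(\epsilon))n-4}.$$
For fixed $c\geq 2$ and $\epsilon$ we construct codes that meet this bound up to a factor polynomial in $n$. We also find the exact exponent for fixed $c<2$, whenever long codes exist.

The exponent vanishes as $\epsilon$ tends to $1/2$. We show that this does not happen for {\em locally decodable codes}. If two probes recover each bit with any probability strictly above $1/2$, after any $\delta m$ positions of a binary codeword are corrupted, then $m\geq 2^{\Omega(\delta^4 n)}$, however small the advantage is.
\end{abstract}

\section{Introduction}

Smooth codes are due to Katz and Trevisan~\cite{KT}. We use the parameters of Jain~\cite{Jain}, in which $\epsilon$ is the error.

\begin{definition}\label{def:smooth}
For $c>1$ and $0\leq\epsilon<1/2$, a map $\C:\{0,1\}^n\to\{0,1\}^m$ is a $(2,c,\epsilon)$ smooth code if it has a randomized decoder $\cA$ with these properties.
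\begin{enumerate}
\item On input $i\in[n]$, $\cA$ chooses at most two positions non-adaptively and reads them.
\item For all $i\in[n]$ and $j\in[m]$, position $j$ is read with probability at most $c/m$.
\item For all $x$ and $i$, $\Pr[\cA(\C(x),i)\neq x_i]\leq\epsilon$.
\end{enumerate}
\end{definition}
{\bf Remark:} The code need not be linear, and the decoder may apply any function to the bits it reads. Throughout, $\log$ has base $2$ and $H$ is the binary entropy function.

\medskip
Kerenidis and de Wolf~\cite{KdW} gave the first exponential lower bound for general $2$-probe codes. They simulate two probes by one quantum query and apply Nayak's bound for random access codes~\cite{Nayak}. Jain~\cite{Jain} looked for a classical proof and obtained $m\geq 2^{n/(320c^2)-1}$ for $\epsilon\leq c^2/(8n^2)$. Ben-Aroya, Regev and de Wolf~\cite{BRW} later found a non-quantum proof for constant error.

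These methods give $\log m=\Omega((1-2\epsilon)^2n/c)$, but not the right constant. For example, Theorem~6 of Wehner and de Wolf~\cite{WdW} gives $\log m\geq\frac2c(1-H(\frac38+\frac\epsilon4))n-1$ for binary codes, which is about $0.09\,n/c$ at $\epsilon=0$. Some loss is inherent in the simulation, since one quantum query cannot compute every function of two bits with probability above $9/10$~\cite{KdW}. Our main result removes the loss.

\begin{theorem}\label{thm:main}
Every $(2,c,\epsilon)$ smooth code $\C:\{0,1\}^n\to\{0,1\}^m$ satisfies
$$m\geq 2^{\frac2c(1-H(\epsilon))n-4}.$$
\end{theorem}

In Jain's range of error, with $c$ fixed, this reads $m=\Omega(2^{2n/c})$. For even integers $c$ that is optimal up to a constant factor, as one sees by encoding $c/2$ equal parts of the message with the Hadamard code. The next theorem settles the exponent for all fixed parameters.

\begin{theorem}\label{thm:exact}
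Fix $c>1$ and $0\leq\epsilon<1/2$. Let $m^*(n)$ be the least length of a $(2,c,\epsilon)$ smooth code for $n$-bit messages.
\begin{enumerate}
\item If $c\geq2$, then $\log m^*(n)=\frac2c(1-H(\epsilon))\,n+O(\log n)$.
\item If $2-4\epsilon\leq c<2$, then $\log m^*(n)=\big(1-H(\frac12-\frac{1-2\epsilon}{c})\big)n+o(n)$.
\item If $c<2-4\epsilon$, then no such code exists for large $n$.
\end{enumerate}
\end{theorem}

The proofs also apply to private information retrieval (PIR).

\begin{corollary}\label{cor:pir}
A one-round, perfectly private $2$-server PIR scheme for $n$ bits, with $t$-bit queries, deterministic one-bit answers and error at most $\epsilon<1/2$, has $t\geq(1-H(\epsilon))n-5$. For fixed $\epsilon$ there are such schemes with $t\leq(1-H(\epsilon))n+O(\log n)$.
\end{corollary}

The leading term of this lower bound was known when the user outputs the XOR of the answers~\cite{KdW}, and when $\epsilon=0$~\cite{BFG}. For general users, \cite[Theorem 8]{KdW} gives $(1-H(\frac3{14}+\frac{4\epsilon}7))n-2$.

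Lower bounds for locally decodable codes are usually obtained by passing to a smooth code with the same error~\cite{KT}. By Theorem~\ref{thm:exact}, the exponent obtained in this way must vanish as the advantage $\frac12-\epsilon$ tends to $0$. Our last result has no such dependence.

\begin{theorem}\label{thm:ldc}
Let $0<\delta\leq1$ and $\C:\{0,1\}^n\to\{0,1\}^m$. Suppose that a randomized decoder $\cA$ makes at most two probes, possibly adaptively, and that $\Pr[\cA(y,i)=x_i]>1/2$ for all $x$, all $i$ and all $y\in\{0,1\}^m$ within Hamming distance $\delta m$ of $\C(x)$. Then
$$m\geq 2^{\frac{\delta^4n}{30000}-2}.$$
\end{theorem}

Bounds independent of the advantage were known for linear codes (Obata~\cite{Obata}) and for decoders that output the XOR along a random edge of a matching (Woodruff~\cite{Woodruff}). For general codes, the bounds of~\cite{KdW,WdW,BRW} say nothing once the advantage is below $1/\sqrt n$. To our knowledge Theorem~\ref{thm:ldc} is the first exponential bound for general codes in that range.

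Our lower bounds use real matrices and no quantum states, though like~\cite{BRW} they are close in spirit to~\cite{KdW}. Both rest on the trace argument of Ahlswede and Winter~\cite{AW}, which takes the place of Nayak's bound. The construction combines the Hadamard code with the covering-code approach to random access codes of Ambainis, Nayak, Ta-Shma and Vazirani~\cite{ANTV}. Woodruff~\cite{Woodruff} had earlier shortened $2$-probe codes by non-linear preprocessing of the message. In the proof of Theorem~\ref{thm:ldc}, the matrices $L_i$ are the symmetric logarithmic derivatives of estimation theory~\cite{Helstrom}. Grothendieck's inequality was used to relate quadratic polynomials to one-query quantum algorithms in~\cite{AAIKS}; we use it to design an adversary.

\section{Preliminaries}

For $t\in[-1,1]$ let
$$\kappa(t)=1-H\Big(\frac{1-t}2\Big)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\frac1{\ln2}\sum_{k\geq1}\frac{t^{2k}}{2k(2k-1)}.$$
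The series shows that $\kappa$ is even, convex and increasing on $[0,1]$. Since $\kappa(1)=1$, it also shows that $\kappa(t)\leq t^2$.

Functions of a real symmetric matrix are defined through its eigenvalues, and $\|\cdot\|$ is the Euclidean norm of a vector. For positive definite $M$, completing the square gives
\begin{equation}\label{eq:inverse}
y^TM^{-1}y=\max_v\ (2v^Ty-v^TMv).
\end{equation}
The Golden--Thompson inequality says that $\tr e^{A+B}\leq\tr(e^Ae^B)$ for symmetric $A,B$; see~\cite[Section IX.3]{Bhatia}. We use it through the following standard lemma~\cite{AW}. All our random variables take finitely many values.

\begin{lemma}\label{lem:trace}
Let $Z_1,\ldots,Z_n$ be independent random symmetric $m\times m$ matrices with $\E e^{Z_i}=I$. Let $V$ be a random vector, which may depend on the $Z_i$.
\begin{enumerate}
\item If always $\|V\|=1$, then $\sum_i\E[V^TZ_iV]\leq\ln m$.
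\item If always $\|V\|^2\leq\rho$, then $\sum_i\E[V^TZ_iV]\leq\rho\ln(m+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S_i=Z_1+\cdots+Z_i$. By Golden--Thompson and independence,
$$\E\tr e^{S_i}\leq\E\tr(e^{S_{i-1}}e^{Z_i})=\E\tr e^{S_{i-1}},$$
so $\E\tr e^{S_n}\leq m$. The largest eigenvalue $\lambda$ of $S_n$ therefore satisfies $\E e^\lambda\leq m$ and $\E e^{\max(\lambda,0)}\leq m+1$. In the two cases $V^TS_nV$ is at most $\lambda$ and $\rho\max(\lambda,0)$ respectively. Jensen's inequality finishes the proof.
\end{proof}

Grothendieck's inequality holds over the reals with a constant below $2$~\cite{Krivine}. That is, for every real matrix $A$ and all vectors $u_1,\ldots,u_m,v_1,\ldots,v_m$ of norm at most $1$ in a real Hilbert space,
$$\sum_{j,k}A_{jk}\langle u_j,v_k\rangle\leq2\max_{p,q\in\{\pm1\}^m}p^TAq.$$
By the separation theorem, the matrix $(\frac12\langle u_j,v_k\rangle)$ is a convex combination of the matrices $pq^T$. So there are random $P,Q\in\{\pm1\}^m$ with
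\begin{equation}\label{eq:groth}
\E[P_jQ_k]=\tfrac12\langle u_j,v_k\rangle\quad\mbox{for all }j,k.
\end{equation}
Multiplying both by one independent uniform sign, we may assume that $\E P=\E Q=0$.

In the lower bounds we write bits as $\pm1$. We let $X$ be uniform in $\{\pm1\}^n$, and put $Y=\C(X)$ and $a_{ij}=\E[X_iY_j]$. The $X_i$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{i\in[n]}a_{ij}^2\leq1\quad\mbox{for every }j.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We work under slightly weaker hypotheses. The error need only be at most $\epsilon$ on average over $X$ and a uniform $i$. Position $j$ may be read with probability at most $c\pi_j$, where $\pi_1,\ldots,\pi_m$ are positive, sum to $1$ and do not depend on $i$. Definition~\ref{def:smooth} has $\pi_j=1/m$.

Put $\eta=1-2\epsilon$, so that $\kappa(\eta)=1-H(\epsilon)$. For $e\subseteq[m]$ with $|e|\leq2$, let $p_i(e)$ be the probability that $\cA$ reads exactly $e$ on input $i$. Let $g_{i,e}(Y_e)\in[-1,1]$ be its expected output in that case, and let $\eta_{i,e}=\E[X_i\,g_{i,e}(Y_e)]$. Our hypotheses are
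\begin{equation}\label{eq:hyp}
\sum_{i,e}p_i(e)\,\eta_{i,e}\geq\eta n,\qquad\sum_{e\ni j}p_i(e)\leq c\pi_j.
\end{equation}
Let $\alpha_{i,e}=\sum_{j\in e}|a_{ij}|$. Let $\beta_{i,e}=\E[X_iY_jY_k]$ if $e=\{j,k\}$ is a pair, and $\beta_{i,e}=0$ if $|e|<2$.

The first claim says that a decoder can beat the XOR of its two bits only if those bits are individually correlated with $X_i$.

\begin{claim}\label{claim:max}
$|\eta_{i,e}|\leq\max(\alpha_{i,e},|\beta_{i,e}|)$.
\end{claim}
\begin{proof}
Write $g=g_{i,e}$ as $g(u,v)=g_0+g_1u+g_2v+g_3uv$, with zero coefficients for absent variables. For both $v=\pm1$ we have $|g_1+g_3v|=\frac12|g(1,v)-g(-1,v)|\leq1$. Hence $|g_1|\leq1-|g_3|$, and likewise $|g_2|\leq1-|g_3|$. Since $\E X_i=0$,
$$|\eta_{i,e}|\leq(1-|g_3|)\,\alpha_{i,e}+|g_3|\,|\beta_{i,e}|.$$
\end{proof}

The individual correlations contribute only a constant in total.

\begin{claim}\label{claim:single}
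$\sum_{i,e}p_i(e)\,\alpha_{i,e}^2\leq2c$.
\end{claim}
\begin{proof}
We have $\alpha_{i,e}^2\leq2\sum_{j\in e}a_{ij}^2$. By (\ref{eq:hyp}) and (\ref{eq:bessel}), the sum is at most $2\sum_jc\pi_j\sum_ia_{ij}^2\leq2c$.
\end{proof}

It remains to bound the $\beta_{i,e}$. The pairs read by $\cA$ may overlap, and extracting a matching from them would cost a constant factor. The next claim lets us treat each pair separately with no loss. Sums over $e$ in it run over pairs $e=\{j,k\}$.

\begin{claim}\label{claim:log}
Let $w_e\geq0$ satisfy $\sum_{e\ni j}w_e\leq\pi_j$ for all $j$, and let $|b_e|<1$. Let $B$ be the symmetric matrix with zero diagonal and $B_{jk}=w_eb_e/\sqrt{\pi_j\pi_k}$. Then the eigenvalues of $B$ lie in $(-1,1)$. Moreover, for $y\in\{\pm1\}^m$ the unit vector $\hat y=(\sqrt{\pi_j}\,y_j)_j$ satisfies
$$\hat y^T\ln(I+B)\,\hat y\ \geq\ 2\sum_ew_e\ln(1+b_ey_jy_k).$$
\end{claim}
\begin{proof}
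Write an arbitrary vector as $v=(\sqrt{\pi_j}\,u_j)_j$, and put $d_j=\sum_{e\ni j}w_e$. Then
$$|v^TBv|\leq\sum_ew_e|b_e|(u_j^2+u_k^2)\leq\max_e|b_e|\cdot\|v\|^2,$$
which gives the statement about eigenvalues. For $0<s\leq1$,
\begin{align*}
2v^T\hat y-v^T(I+sB)v={}&\sum_ew_e\big[2u_jy_j+2u_ky_k-u_j^2-u_k^2-2sb_eu_ju_k\big]\\
&+\sum_j(\pi_j-d_j)(2u_jy_j-u_j^2).
\end{align*}
By (\ref{eq:inverse}) for the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $sb_e$, the bracket is at most
$$\frac{2-2sb_ey_jy_k}{1-s^2b_e^2}=\frac2{1+sb_ey_jy_k}.$$
The last sum is at most $\sum_j(\pi_j-d_j)=1-2\sum_ew_e$. Maximizing over $v$ and using (\ref{eq:inverse}) again, we get
$$1-\hat y^T(I+sB)^{-1}\hat y\ \geq\ 2\sum_ew_e\Big(1-\frac1{1+sb_ey_jy_k}\Big).$$
Now divide by $s$ and integrate over $(0,1]$. The identity $\ln(1+z)=\int_0^1\big(1-\frac1{1+sz}\big)\frac{ds}s$, valid for $z>-1$, turns the two sides into those of the claim.
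\end{proof}

This leads to the main lemma.

\begin{lemma}\label{lem:main}
$\sum_{i,e}p_i(e)\,\kappa(\beta_{i,e})\leq\frac c2\log m$.
\end{lemma}
\begin{proof}
Fix $0<r<1$. Let $B_i$ be the matrix of Claim~\ref{claim:log} for $w_e=p_i(e)/c$ and $b_e=r\beta_{i,e}$. These weights are allowed by (\ref{eq:hyp}). The matrices $Z_i=\ln(I+X_iB_i)$ are independent, and $\E e^{Z_i}=\E[I+X_iB_i]=I$. Apply Lemma~\ref{lem:trace} to the unit vector $\hat Y$, and Claim~\ref{claim:log} to each $X_iB_i$. After dividing by $\ln2$,
$$\log m\ \geq\ \frac2c\sum_i\sum_{e=\{j,k\}}p_i(e)\,\E\log(1+r\beta_{i,e}X_iY_jY_k).$$
The sign $X_iY_jY_k$ has mean $\beta=\beta_{i,e}$. So the expectation equals $\frac{1+\beta}2\log(1+r\beta)+\frac{1-\beta}2\log(1-r\beta)$. This tends to $\kappa(\beta)$ as $r\to1$, also when $|\beta|=1$.
\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:main}]}
Claim~\ref{claim:max} and the bound $\kappa(t)\leq t^2$ give $\kappa(\eta_{i,e})\leq\kappa(\beta_{i,e})+\alpha_{i,e}^2$. Therefore
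\begin{align*}
n\,\kappa(\eta)&\leq\sum_{i,e}p_i(e)\,\kappa(\eta_{i,e})&&\mbox{(by (\ref{eq:hyp}) and convexity)}\\
&\leq\frac c2\log m+2c&&\mbox{(by Lemma~\ref{lem:main} and Claim~\ref{claim:single}).}
\end{align*}
Thus $\log m\geq\frac2c(1-H(\epsilon))n-4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}

In the construction, bits are elements of $\F_2$. Constants in $O(\cdot)$ may depend on $c$ and $\epsilon$. We first need a linear code that is close to a typical string. Its existence follows from the usual second moment argument.

\begin{claim}\label{claim:cover}
Fix $0<\epsilon<1/2$. For all large $d$ there are an integer $k$ with $2^k=O(d^2\,2^{(1-H(\epsilon))d})$ and a matrix $G\in\F_2^{d\times k}$ such that a uniform $U\in\F_2^d$ has expected Hamming distance at most $\epsilon d-1$ from $\{Gu:u\in\F_2^k\}$.
\end{claim}
\begin{proof}
Let $r=\lfloor\epsilon d\rfloor-2$, and let $k$ be least with $2^{k-d}\binom dr\geq d$. The bound on $2^k$ follows from $\binom dr\geq2^{H(r/d)d}/(d+1)$ and $H(r/d)d=H(\epsilon)d-O(1)$.

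Choose $G$ uniformly and independently of $U$. The $2^k$ vectors $U+Gu$ are uniform and pairwise independent. So the number of them with weight $r$ has mean at least $d$ and variance at most its mean. By Chebyshev's inequality it is zero with probability at most $1/d$. The expected distance is thus at most $r+1\leq\epsilon d-1$, and some fixed $G$ does as well.
\end{proof}

\begin{lemma}\label{lem:construct}
Fix $c\geq2$ and $0\leq\epsilon<1/2$. For all large $n$ there is a $(2,c,\epsilon)$ smooth code of length $m=O(n^6\,2^{\frac2c(1-H(\epsilon))n})$. If $c=2$, each of its two probes is uniform on $[m]$.
\end{lemma}
\begin{proof}
Let $d=\lceil2n/c\rceil\leq n$ and $T=n^3$. Take $k$ and $G$ from Claim~\ref{claim:cover}; if $\epsilon=0$, take $k=d$ and $G=I$. Let $G_h$ be row $h$ of $G$. For $z\in\F_2^d$ fix a vector $u(z)$ such that $Gu(z)$ is closest to $z$.

Let $r_1,\ldots,r_T\in\F_2^n$ be masks, to be chosen below. For $s\in\mathbb Z_n$ and $t\in[T]$, let $z_{s,t}\in\F_2^d$ consist of coordinates $s+1,\ldots,s+d$ of $x+r_t$, taken cyclically. The codeword has $m=nT2^k$ positions $(s,t,v)$ with $v\in\F_2^k$, and
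$$\C(x)_{s,t,v}=\langle v,u(z_{s,t})\rangle.$$
This length is within the stated bound.

On input $i$ the decoder chooses $h\in[d]$, $t$ and $v$ uniformly, and sets $s=i-h$. It reads $(s,t,v)$ and $(s,t,v+G_h)$, and outputs the sum of these two bits and $(r_t)_i$. Each probe is uniform on a set of $dT2^k$ positions, which is all of $[m]$ if $c=2$. So any position is read with probability at most $2/(dT2^k)\leq c/m$.

The two bits sum to $(Gu(z_{s,t}))_h$, while $(z_{s,t})_h=x_i+(r_t)_i$. The decoder therefore errs exactly when $Gu(z_{s,t})$ and $z_{s,t}$ differ in coordinate $h$. For $\epsilon=0$ this never happens.

For $\epsilon>0$, choose the masks independently and uniformly, and fix $x$ and $i$. Let $\xi_t\in[0,1]$ be the error probability given $t$. The $\xi_t$ are independent. Each $z_{s,t}$ is uniform, so $\E\xi_t\leq\epsilon-1/d$ by Claim~\ref{claim:cover}. By Hoeffding's inequality, the average of the $\xi_t$ exceeds $\epsilon$ with probability at most $e^{-2T/d^2}\leq e^{-2n}$. Since $n2^ne^{-2n}<1$, one choice of masks works for all $x$ and $i$.
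\end{proof}

\begin{proof} {\bf[Theorem~\ref{thm:exact}]}
Part 1 follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:construct}.

Now let $c<2$, and use the notation of Section~\ref{sec:main}. Summing the second inequality of (\ref{eq:hyp}) over $j$ shows that $\sum_{|e|=2}p_i(e)\leq c/2$. So the weights $2p_i(e)/(cn)$, taken over all $i$ and all pairs $e$, sum to at most $1$. Put
$$\bar\beta=\frac2{cn}\sum_{i,e}p_i(e)\,|\beta_{i,e}|\leq1.$$
Convexity, $\kappa(0)=0$ and Lemma~\ref{lem:main} give $\log m\geq n\,\kappa(\bar\beta)$. By (\ref{eq:hyp}), (\ref{eq:bessel}) and Cauchy--Schwarz,
$$\sum_{i,e}p_i(e)\,\alpha_{i,e}\leq\sum_jc\pi_j\sum_i|a_{ij}|\leq c\sqrt n.$$
Claim~\ref{claim:max} then gives $\bar\beta\geq2\eta/c-2/\sqrt n$. If $c<2\eta=2-4\epsilon$, this is impossible for large $n$, which proves Part 3. Otherwise $\log m\geq(\kappa(2\eta/c)-o(1))n$, which is the lower bound of Part 2.

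For the upper bound, apply Lemma~\ref{lem:construct} with smoothness $2$ and error $\epsilon'=\frac12-\frac\eta c\in[0,\frac12)$. Run its decoder with probability $c/2$, and otherwise output a fair coin. Each position is read with probability at most $c/m$, and the error is at most $\frac c2\epsilon'+\frac12(1-\frac c2)=\epsilon$.
\end{proof}

\begin{proof} {\bf[Corollary~\ref{cor:pir}]}
List each server's answers to the queries it receives with positive probability. This is a code of length $m\leq2^{t+1}$. Let $\pi_j$ be half the probability that query $j$ is sent to its server. By privacy it does not depend on $i$. So Section~\ref{sec:main} applies with $c=2$ and gives $t+1\geq(1-H(\epsilon))n-4$. For the upper bound, send the two uniform probes of Lemma~\ref{lem:construct}, with $c=2$, to the two servers.
\end{proof}

\section{Proof of Theorem~\ref{thm:ldc}}

We show that if $m$ is small, then for some $i$ an adversary can make every pair of received bits exactly independent of $X_i$. Put
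$$\Gamma=\sqrt{\frac{1+2\ln(m+1)}n}.$$
The first claim finds an index $i$ for which all the pair correlations with $X_i$ come from a single short random vector.

\begin{claim}\label{claim:short}
There are an index $i$ and a random vector $W\in\mathbb R^m$, a function of $X$, with the following properties. Put $Y'_j=Y_j-a_{ij}X_i$ and $\sigma_j=(a_{ij}^2+\E W_j^2)^{1/2}$. Then $\sum_j\sigma_j\leq\Gamma m$, and for all $j,k$,
$$\E[X_iY'_j]=0,\qquad\E[X_iY'_jY'_k]=\E[W_jY_k]+\E[W_kY_j].$$
\end{claim}
\begin{proof}
Let $V=Y-\E Y$, $K=\E[VV^T]$ and $\Delta_i=\E[X_iVV^T]$. For each $i$ there is a symmetric matrix $L_i$ with
$$L_iK+KL_i=\Delta_i.$$
To see this, pass to an orthonormal eigenbasis of $K$, with eigenvalues $\lambda_p\geq0$, and set $(L_i)_{pq}=(\Delta_i)_{pq}/(\lambda_p+\lambda_q)$. If the denominator is $0$, then coordinate $p$ of $V$ is always $0$. In that case $(\Delta_i)_{pq}=0$ and we set $(L_i)_{pq}=0$.

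Let $F_i=\E\|L_iV\|^2=\tr(L_i^2K)$, so that $\tr(L_i\Delta_i)=2F_i$. The matrices $Z_i=2X_iL_i-\ln\cosh(2L_i)$ are independent. The two terms of $Z_i$ commute, so $\E e^{Z_i}=I$. Since $\ln\cosh(2z)\leq2z^2$,
$$\E[V^TZ_iV]\geq2\tr(L_i\Delta_i)-2F_i=2F_i.$$
As $\|V\|^2\leq4m$, Lemma~\ref{lem:trace} gives $\sum_iF_i\leq2m\ln(m+1)$. Together with (\ref{eq:bessel}), this shows that some $i$ has $F_i+\sum_ja_{ij}^2\leq\Gamma^2m$. Fix it, and let $W=L_iV$. Then $\sum_j\sigma_j^2\leq\Gamma^2m$, and Cauchy--Schwarz gives $\sum_j\sigma_j\leq\Gamma m$.

The first identity is the definition of $a_{ij}$. For the second, expanding gives
$$\E[X_iY'_jY'_k]=\E[X_iY_jY_k]-a_{ij}\E Y_k-a_{ik}\E Y_j=(\Delta_i)_{jk}.$$
Finally $\E[WY^T]=L_iK$, so $\Delta_i=\E[WY^T]+\E[YW^T]$.
\end{proof}

The entries of $W$ may occasionally be large, so the adversary cannot use $W$ itself. Instead it adds bounded noise that cancels the same correlations. For now we allow it to produce real values.

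\begin{lemma}\label{lem:cancel}
For the index $i$ of Claim~\ref{claim:short} there is a random vector $R\in[-1,1]^m$, jointly distributed with $X$, such that:
\begin{enumerate}
\item $\E[X_iR_j]=\E[X_iR_jR_k]=0$ for all $j,k$;
\item always $\sum_j|R_j-Y_j|\leq2m(\Gamma+2\sqrt{2\Gamma})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider functions of $X$ with the inner product $\langle f,g\rangle=\E[fg]$. Take $u_j=W_j/\sigma_j$, or $u_j=0$ if $\sigma_j=0$, and take $v_k=Y_k$. These have norm at most $1$. Let $(P,Q)$ be as in (\ref{eq:groth}), with mean zero and independent of $X$. Thus $2\sigma_j\E[P_jQ_k]=\E[W_jY_k]$. With $\theta=\sqrt{2\Gamma}$, define
$$N_j=\frac{2\sigma_j}\theta P_j-\theta X_iQ_j,\qquad\tau_j=\sigma_j+\frac{2\sigma_j}\theta+\theta,\qquad R_j=\frac{Y'_j+N_j}{1+\tau_j}.$$

{\bf Part 1:} We have $\E[N_j\mid X]=0$. Hence $\E[X_i(Y'_j+N_j)]=0$ and $\E[X_iY'_jN_k]=0$. In $X_iN_jN_k$, the terms containing $P_jP_k$ or $Q_jQ_k$ carry an odd power of $X_i$ and have mean zero. The other two terms give
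$$\E[X_iN_jN_k]=-2\sigma_j\E[P_jQ_k]-2\sigma_k\E[P_kQ_j]=-\E[X_iY'_jY'_k],$$
by Claim~\ref{claim:short}. So $\E[X_i(Y'_j+N_j)(Y'_k+N_k)]=0$. The $\tau_j$ are not random, and Part 1 follows.

{\bf Part 2:} Since $|a_{ij}|\leq\sigma_j$, we have $|Y'_j+N_j-Y_j|\leq\tau_j$. Hence $|R_j|\leq1$ and $|R_j-Y_j|\leq2\tau_j$. Also
$$\sum_j\tau_j\leq m(\Gamma+2\Gamma/\theta+\theta)=m(\Gamma+2\sqrt{2\Gamma}).$$
\end{proof}

Rounding the $R_j$ independently could exceed the corruption budget with a small probability, which matters when the advantage is smaller still. The following rounding has a bound that always holds.

\begin{claim}\label{claim:round}
Let $y\in\{\pm1\}^m$ and $z\in[-1,1]^m$. There is a random $\tilde y\in\{\pm1\}^m$ with $\E\tilde y_j=z_j$ and $\E[\tilde y_j\tilde y_k]=z_jz_k$ for $j\neq k$, which always differs from $y$ in at most $2\sum_j|z_j-y_j|+2$ positions.
\end{claim}
\begin{proof}
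Let $f_j=|z_j-y_j|/2\in[0,1]$, so that $z_j=y_j(1-2f_j)$. It suffices to flip each $y_j$ with probability $f_j$, pairwise independently.

Give a group of positions the mass $\sum f_j$. Start with singletons, and merge two groups as long as their combined mass is at most $1$. At the end every group has mass at most $1$, and at most one has mass at most $1/2$. So there are at most $2\sum_jf_j+1$ groups.

Treat the groups independently. Within a group $S$, flip exactly the pair $\{j,k\}$ with probability $f_jf_k$. Flip exactly $\{j\}$ with probability $f_j(1-\sum_{k\in S\setminus\{j\}}f_k)\geq0$. These probabilities sum to at most $\sum_{j\in S}f_j\leq1$; with the remaining probability flip nothing. Then $j$ is flipped with probability $f_j$, and distinct $j,k$ are both flipped with probability $f_jf_k$. At most two bits of each group are flipped, hence at most $4\sum_jf_j+2$ in all.
\end{proof}

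\begin{proof} {\bf[Theorem~\ref{thm:ldc}]}
The hypothesis forces $\C$ to be injective. So $m\geq n$, and hence $\Gamma^2m\geq2$. Suppose that $\sqrt\Gamma\leq\delta/12$, so in particular $\sqrt\Gamma\leq1/12$.

Take $i$ and $R$ from Lemma~\ref{lem:cancel}. Given $X$ and $R$, apply Claim~\ref{claim:round} with $y=Y$ and $z=R$ to get a word $\tilde Y$. Its distance from $Y$ is always at most
$$4m(\Gamma+2\sqrt{2\Gamma})+2\ \leq\ m\sqrt\Gamma\,\big(4\sqrt\Gamma+8\sqrt2+\Gamma^{3/2}\big)\ \leq\ 12m\sqrt\Gamma\ \leq\ \delta m.$$
Moreover $\E[X_i\tilde Y_j]=0$ for all $j$, and $\E[X_i\tilde Y_j\tilde Y_k]=0$ for all $j\neq k$.

The decoder is a distribution over decision trees of depth at most $2$. Its expected output on input $i$ and word $y$ is therefore a multilinear polynomial $\phi(y)$ of degree at most $2$. It follows that $\E[X_i\phi(\tilde Y)]=0$. But the hypothesis says that $X_i\phi(\tilde Y)>0$ always, a contradiction.

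Hence $\sqrt\Gamma>\delta/12$, that is, $1+2\ln(m+1)>\delta^4n/12^4$. Since $2\cdot12^4\ln2<30000$,
$$\log m\ \geq\ \log(m+1)-1\ \geq\ \frac{\delta^4n}{30000}-2.$$
\end{proof}

\section{Conclusion}

For fixed parameters, the exponent of the shortest binary non-adaptive $2$-probe smooth code is now known exactly. For $c\geq2$ a polynomial factor remains between Theorem~\ref{thm:main} and Lemma~\ref{lem:construct}. We do not claim that the power $\delta^4$ in Theorem~\ref{thm:ldc} is optimal; for small constant $\delta$ and advantage at most $\delta$, Woodruff's codes~\cite{Woodruff} have length $2^{O(\delta^2n)}$. Both lower bounds treat the decoder as a quadratic polynomial, and neither gives anything new for three probes.

\end{document}
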